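\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Exa}[Thm]{Example}

\begin{document}

\title{Singular Values of Products of Dual Complex Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A singular value of a dual complex matrix may be appreciable, infinitesimal or zero. We determine which three lists of dual numbers are the singular values of $A$, $B$ and $AB$, for all ranks and multiplicities. For invertible factors, we show that the problem is equivalent to the eigenvalue problem for sums of dual complex Hermitian matrices, and we solve both. Horn's inequalities, read in the total order of dual numbers, are not sufficient. If no two entries of a list differ by a nonzero infinitesimal, the right condition is that the slack in every Horn inequality be the square of a dual number. In general, the standard parts split into blocks, and the infinitesimal parts must solve a second system of Horn inequalities attached to these blocks. Infinitesimal singular values obey further multiplicative conditions, which dual arithmetic does not detect. A decision procedure and examples are given.
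\end{abstract}

\section{Introduction}

In 1962, A. Horn \cite{Ho62} conjectured a system of linear inequalities describing the eigenvalues of a sum of two Hermitian matrices. The conjecture was proved through the work of Klyachko \cite{Kl98} and of Knutson and Tao \cite{KT99}. The same inequalities, applied to logarithms, describe the singular values of a product \cite{Kl00,AMW01}. See \cite{Fu00} for a survey.

Qi, Alexander, Chen, Ling and Luo \cite{Qi22} developed the singular value decomposition (SVD) of dual complex matrices. They counted the nonzero singular values by the rank and the appreciable ones by the appreciable rank, and showed that multiplication increases neither count. This suggests asking for the values themselves.

\begin{quote}
\emph{Given the singular values of two dual complex matrices $A$ and $B$, what can the appreciable and the infinitesimal singular values of $AB$ be?}
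\end{quote}

Later work gave minimax principles and Weyl type inequalities, even over dual quaternions \cite{LHQ22,LQY23}, and explicit formulas for the SVD \cite{WDW24}. These inequalities carry classical necessary conditions over to the total order of dual numbers. We know of no converse in the literature.

In fact, the total order cannot give the answer. Two Hermitian matrices with eigenvalues $(1,0)$ never have a sum with eigenvalues $(2-\epsilon,\epsilon)$, although all of Horn's inequalities hold. If $A$ and $B$ have singular values $(1,\epsilon)$ and $AB$ has singular values $(c_1\epsilon,c_2\epsilon)$, then $c_1c_2=1$, although the determinant identity only says $0=0$.

In Section 2, we collect the facts on dual complex matrices that we need. In Section 3, we split the standard parts into blocks. In Section 4, we solve the problem for sums of Hermitian matrices and for products of invertible matrices, with any number of terms (Theorem \ref{main}). In Section 5, we treat infinitesimal products (Theorem \ref{inf}) and then arbitrary products (Theorem \ref{general}). This answers the question. Section 6 contains a decision procedure and examples. Singular values of sums are not considered.

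Section 3 concerns complex matrices, and its ideas are known. Splitting along a tight inequality is classical \cite{Fu00}. Our blocks are the stable decomposition of Derksen and Weyman \cite{DW11} for a star quiver. The rigidity argument follows Katz \cite{Ka96}, and formula (\ref{ann}) is the usual description of the derivative of a moment map \cite{GS82}. We give proofs in order to treat sums and products together. The new results are in Sections 4 and 5.

\section{Dual Complex Matrices}

\subsection{Dual Numbers}

We use the notation of \cite{Qi22}. A dual number is $q=q_{st}+q_\I\epsilon$, with $q_{st},q_\I$ real and $\epsilon^2=0$. It is appreciable if $q_{st}\ne0$, and infinitesimal otherwise. Dual numbers are ordered lexicographically. Not every positive dual number has a square root: $q$ is a \emph{square} if and only if $q=0$ or $q_{st}>0$. The map $\exp q=e^{q_{st}}(1+q_\I\epsilon)$ is an increasing bijection onto the positive appreciable dual numbers, with inverse $\log$.

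A \emph{list} is a finite family of dual numbers, numbered in nonincreasing order. Functions act on lists entrywise, and the result is reordered if necessary.

\subsection{Eigenvalues and Singular Values}

A dual complex matrix is $A=A_{st}+A_\I\epsilon$ with $A_{st},A_\I$ complex, and $A^*=A_{st}^*+A_\I^*\epsilon$. The unitary matrices are the matrices $U_{st}(I+K\epsilon)$ with $U_{st}$ unitary and $K^*=-K$. We use two results of \cite{Qi22}.

\begin{itemize}
\item[(E)] A Hermitian matrix $H$ is unitarily similar to a diagonal matrix. Its eigenvalues are $\mu+\nu\epsilon$, where $\mu$ is an eigenvalue of $H_{st}$, and $\nu$ runs over the eigenvalues of the compression of $H_\I$ to the $\mu$-eigenspace (Theorem 4.4 there, and its proof).
\item[(S)] Every matrix $A$ is unitarily equivalent to a diagonal matrix of nonnegative dual numbers. Their list $\sv(A)$ is unique, and its standard part is $\sv(A_{st})$ (Theorems 5.2 and 6.8 there).
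\end{itemize}

By (S), the eigenvalues of $A^*A$ and $AA^*$ are the squares of the singular values, padded with zeros. A Hermitian matrix with positive definite standard part has a Cholesky factorization, since all pivots are positive and appreciable. Hence an invertible matrix is a unitary matrix times an upper triangular matrix.

\begin{Prop}\label{basic}
\begin{itemize}
\item[(i)] Let $\mu_i$ be the $i$th singular value of $A$. As $t\downarrow0$, that of $A_{st}+tA_\I$ is $\mu_{i,st}+t\mu_{i,\I}+O(t^2)$. The same holds for eigenvalues of Hermitian matrices.
\item[(ii)] If $M_{11}$ is invertible, then $\begin{bmatrix}M_{11}&M_{12}\epsilon\\ M_{21}\epsilon&M_{22}\epsilon\end{bmatrix}$ and $\diag(M_{11},M_{22}\epsilon)$ have the same singular values.
\item[(iii)] Suppose that $A=\begin{bmatrix}A'&A_{12}\\O&A''\end{bmatrix}$ has invertible diagonal blocks, and $E$ is complex. Then $A'+A_{12}E\epsilon$ is the leading block of a block upper triangular matrix with the same standard part and the same singular values as $A$.
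\end{itemize}
\end{Prop}
\begin{proof}
For (i), replace each unitary factor $U_{st}(I+K\epsilon)$ in (S) or (E) by $U_{st}e^{tK}$, and $\epsilon$ by $t$ in the diagonal factor. The product is $A_{st}+tA_\I+O(t^2)$, so Weyl's perturbation bound applies.

For complex $L$, the matrix $U(L)=\begin{bmatrix}I&-L^*\epsilon\\L\epsilon&I\end{bmatrix}$ is unitary. In (ii), left multiplication by $U(-(M_{21}M_{11}^{-1})_{st})$ removes the lower left block and changes nothing else. The upper right block is removed from the right in the same way. In (iii), take $U(-(A''EA'^{-1})_{st})\,A\,U(E)$.
\end{proof}

\section{The Blocks of a Real Datum}

A \emph{datum} of order $n$ is a tuple $\Lambda=(\lambda^1,\dots,\lambda^m)$ of lists of length $n$, where $m\ge2$. Its \emph{trace} is the sum of all its entries. We consider two kinds of solutions.
\begin{itemize}
\item An \emph{additive solution} consists of Hermitian matrices $H_s$ with eigenvalues $\lambda^s$ and $H_1+\dots+H_m=O$.
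\item A \emph{multiplicative solution} consists of matrices $A_s$ with $\sv(A_s)=\exp\lambda^s$ and $A_m\cdots A_1=I$.
\end{itemize}
In this section, data are real and solutions are complex.

\subsection{A Common Form of the Two Problems}

We describe a solution by inner products $g_0,\dots,g_m=g_0$ on $V=\mathbb C^n$ and operators $X_1,\dots,X_m$, where $X_s$ is self-adjoint for $g_{s-1}$ and has eigenvalues $\lambda^s$. In the additive case, all $g_s$ are equal and $\sum_sX_s=O$. In the multiplicative case,
$$g_s(\vu,\vv)=g_{s-1}(e^{X_s}\vu,e^{X_s}\vv).$$
To obtain this form, put $G_0=I$, $G_s=A_s\cdots A_1$, $g_s(\vu,\vv)=(G_s\vu)^*G_s\vv$ and $X_s=\frac12G_{s-1}^{-1}\log(A_s^*A_s)G_{s-1}$. Conversely, isometries $G_s:(V,g_s)\to\mathbb C^n$ with $G_m=G_0$ give $A_s=G_sG_{s-1}^{-1}$.

Let $W$ be invariant under every $X_s$. Its $g_{s-1}$-orthogonal complement is invariant under $X_s$, so it is also the $g_s$-orthogonal complement. Thus all these complements coincide, and the solution is an orthogonal direct sum. A solution is \emph{irreducible} if no such $W$ exists other than $\{0\}$ and $V$.

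Similarly, let $T$ intertwine two solutions of the same kind, that is, $TX_s=X_s'T$ for all $s$. Its adjoint $T^\dagger$ for $g_s,g'_s$ does not depend on $s$, and is again an intertwiner. If the first solution is irreducible, then $T^\dagger T$ is scalar by Schur's lemma. Two solutions are \emph{equivalent} if there is a bijective intertwiner with $T^\dagger T=I$. The \emph{commutant} $\mathcal C$ of a solution is the algebra of operators commuting with all $X_s$. It is closed under $\dagger$.

Let $\mathcal S_s$ be the real space of $g_{s-1}$-self-adjoint operators commuting with $X_s$. Let $\mathcal N_s$ be its annihilator for the nondegenerate real bilinear form $\mathrm{Re}\,\tr(YZ)$. Then $\mathrm{End}(V)=\mathcal S_s\oplus\mathcal N_s$. The projection $\pi_s$ onto $\mathcal S_s$ compresses an operator to the eigenspaces of $X_s$ and takes the self-adjoint part. Since $\bigcap_s\mathcal S_s$ is the self-adjoint part of $\mathcal C$, we have
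\begin{equation}\label{ann}
\mathcal N_1+\dots+\mathcal N_m=\{Z:\mathrm{Re}\,\tr(TZ)=0\ \text{ for all }T=T^\dagger\in\mathcal C\}.
\end{equation}

\subsection{Horn's Inequalities}

Let $V=F^1\supset\dots\supset F^n\supset F^{n+1}=\{0\}$ be a complete flag. An $r$-dimensional subspace $W$ \emph{has type} $\{j_1<\dots<j_r\}$ if $\dim(W\cap F^{j_k})\ge r-k+1$ for all $k$. An \emph{eigenflag} of $X_s$ is a flag $F^j=\mathrm{span}(\ve_j,\dots,\ve_n)$, where $X_s\ve_j=\lambda^s_j\ve_j$.

Let $J=(J_1,\dots,J_m)$ consist of $r$-element subsets of $\{1,\dots,n\}$, with $0<r<n$. We say that $m$ flags \emph{admit} $J$ if one subspace has type $J_s$ for the $s$th flag, for every $s$. This is a Zariski closed condition on the flags. We call $J$ a \emph{Horn tuple} if all flags admit it. Equivalently, the corresponding Schubert classes have a nonzero product; see \cite{Fu00} for the combinatorial description. The \emph{slack} of $J$ is
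$$\ell_J(\Lambda)=\sum_{s=1}^m\sum_{j\in J_s}\lambda^s_j.$$
A real datum is \emph{admissible} if its trace is zero and $\ell_J(\Lambda)\ge0$ for all Horn tuples. It is \emph{strict} if, in addition, all these slacks are positive.

We need the following known theorem. The additive statements are in \cite{Kl98}. The multiplicative part of (i) is in \cite{Kl00}. That of (ii) is the theorem of Kapovich, Leeb and Millson \cite{KLM09} that a stable weighted configuration at infinity is the Gauss map of a closed polygon.

\begin{Thm}\label{classical}
Let $\Lambda$ be a real datum. For each kind of solution, the following hold.
\begin{itemize}
\item[(i)] $\Lambda$ has a solution if and only if it is admissible.
\item[(ii)] Suppose that the trace is zero, and $\ell_J(\Lambda)>0$ for every $J$ admitted by the flags $F_1,\dots,F_m$. Then there is a solution in which each $F_s$ is an eigenflag of $X_s$.
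\end{itemize}
\end{Thm}

\subsection{Blocks and Rigidity}

\begin{Prop}\label{split}
Suppose that $J$ is a Horn tuple and $\ell_J(\Lambda)=0$. Let $\Lambda_J$ consist of the entries indexed by $J$, and $\Lambda_{J^c}$ of the others. Then every solution of $\Lambda$ is a direct sum of solutions of $\Lambda_J$ and $\Lambda_{J^c}$.
\end{Prop}
\begin{proof}
Choose eigenflags and a subspace $W$ of type $J_s$ for the $s$th of them. Let $\omega$ span $\bigwedge^rW$, let $\widehat X_s$ be the derivation induced by $X_s$ on $\bigwedge^rV$, and put $c_s=\sum_{j\in J_s}\lambda^s_j$. For each $s$, the space $W$ has a basis whose $k$th vector lies in $F^{j_k}$. Hence $\omega$ is a combination of eigenvectors of $\widehat X_s$ with eigenvalues at most $c_s$. In the two cases, this gives
$$\langle\widehat X_s\omega,\omega\rangle\le c_s\|\omega\|^2\qquad\text{and}\qquad\|\omega\|_{g_s}\le e^{c_s}\|\omega\|_{g_{s-1}},$$
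respectively, with equality only if $\widehat X_s\omega=c_s\omega$. Add, respectively multiply, these inequalities. Since $\sum_sc_s=0$, equality holds for all $s$. Thus $W$ is invariant under $X_s$, and $\tr(X_s|_W)=c_s$. By the minimax principle, the $k$th eigenvalue of $X_s|_W$ is at most $\lambda^s_{j_k}$. The value of the trace forces equality for all $k$.
\end{proof}

If $\Lambda$ is admissible but not strict, Proposition \ref{split} splits it into two admissible data. Repeating this, we arrive at strict data, which we call the \emph{blocks} of $\Lambda$. Every solution of $\Lambda$ is a direct sum of solutions of its blocks.

Let $N$ be the number of triples $(s,i,j)$ with $\lambda^s_i>\lambda^s_j$. A strict datum of order $n$ is \emph{rigid} if $N\le n^2-1$.

\begin{Prop}\label{rigid}
Suppose that $\Lambda$ is strict, and fix a kind of solution. Then $\Lambda$ has an irreducible solution. If $\Lambda$ is rigid, all its solutions are equivalent. Otherwise, it has infinitely many inequivalent irreducible solutions.
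\end{Prop}
\begin{proof}
Generic flags admit only Horn tuples. Apply Theorem \ref{classical}(ii) to such flags. Suppose that $W$ is a nonzero proper invariant subspace of the resulting solution. Let $J_s=\{j:W\cap F_s^j\ne W\cap F_s^{j+1}\}$. Then $W$ has type $J_s$, so $J$ is a Horn tuple. But $\ell_J(\Lambda)=\sum_s\tr(X_s|_W)=0$, because the restriction to $W$ is a solution. This contradicts strictness. Hence the solution $X$ is irreducible.

Let $\Lambda$ be rigid, and let $X'$ be any solution. For a linear map $T$, let $(t^s_{ij})$ be its matrix in orthonormal eigenbases of $X_s$ and $X'_s$. Require that $t^s_{ij}=0$ whenever $\lambda^s_i>\lambda^s_j$. These are $N<n^2$ linear conditions, so some $T\ne O$ satisfies them. In the additive case,
$$\tr\,T^\dagger(X_s'T-TX_s)=\sum_{i,j}(\lambda^s_i-\lambda^s_j)|t^s_{ij}|^2\le0,$$
and the left sides add up to zero. In the multiplicative case, the Hilbert--Schmidt norms for $g_s,g_s'$ satisfy
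$$\|T\|_s^2=\sum_{i,j}e^{2(\lambda^s_i-\lambda^s_j)}|t^s_{ij}|^2\le\|T\|_{s-1}^2,\qquad\|T\|_m=\|T\|_0.$$
In both cases equality holds throughout, so $T$ is an intertwiner. Since $X$ is irreducible, a multiple of $T$ is an equivalence.

Finally, let $N>n^2-1$. The matrices with the $s$th prescribed eigenvalues, or singular values, form a compact orbit. Its tangent vectors are the Hermitian $Z_s\in\mathcal N_s$, or the matrices $G_sZ_sG_{s-1}^{-1}$ with $Z_s\in\mathcal N_s$. The derivative of the sum, or of the product, is $\sum_sZ_s$. By (\ref{ann}), at an irreducible solution this map is a submersion to the traceless Hermitian matrices, or to the matrices with $|\det|=1$. The nearby solutions are irreducible, and they form a manifold of real dimension
$$2N-(n^2-1),\qquad\text{or}\qquad(mn^2+2N)-(2n^2-1).$$
Equivalence classes are orbits of $U(n)$, or of $U(n)^m$, and the common scalars act trivially. Their dimension is at most $n^2-1$, or $mn^2-1$. In both cases the difference is at least $2(N-n^2+1)>0$, so there are infinitely many classes.
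\end{proof}

The blocks do not depend on the order of the splittings. Indeed, take a direct sum of irreducible solutions of one family of blocks. It must also split according to any other family, so each family refines the other.

\section{Sums of Hermitian Matrices and Products of Invertible Matrices}

From now on, data and solutions are dual. For a datum $\Lambda$, let $\nu^{s,\mu}$ be the real list of the infinitesimal parts of those entries of $\lambda^s$ whose standard part is $\mu$. The standard part of a solution of $\Lambda$ is a complex solution of $\Lambda_{st}$. We first decide which complex solutions arise in this way.

\begin{Prop}\label{lift}
A complex solution of $\Lambda_{st}$, of either kind, is the standard part of a solution of $\Lambda$ if and only if there are $Y_s\in\mathcal S_s$ such that $Y_s$ has eigenvalues $\nu^{s,\mu}$ on the $\mu$-eigenspace of $X_s$, and
\begin{equation}\label{orth}
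\sum_{s=1}^m\tr(TY_s)=0\qquad\text{for all }T\in\mathcal C.
\end{equation}
\end{Prop}
\begin{proof}
The matrices with the given standard parts are $X_s+Z_s\epsilon$ with $Z_s$ Hermitian, or $G_s(I+Z_s\epsilon)G_{s-1}^{-1}$ with $Z_s$ arbitrary. Their sum is $O$, or their product is $I$, exactly when $\sum_sZ_s=O$.

By (E), the eigenvalues of $X_s+Z_s\epsilon$ are $\mu+\nu\epsilon$, where $\nu$ runs over the eigenvalues of $\pi_s(Z_s)$ on the $\mu$-eigenspace. In the multiplicative case, the squared singular values are the eigenvalues of
$$e^{2X_s}+(Z_s^\dagger e^{2X_s}+e^{2X_s}Z_s)\epsilon,$$
with the adjoint taken for $g_{s-1}$. By (E), they are $e^{2\mu}(1+2\nu\epsilon)$, with $\nu$ as before. So the singular values are $\exp(\mu+\nu\epsilon)$.

Thus, in both cases, we need $Z_s$ with sum $O$ such that $Y_s=\pi_s(Z_s)$ has the prescribed eigenvalues. In the additive case we may drop the requirement that $Z_s$ be Hermitian, since taking Hermitian parts preserves both properties. For given $Y_s$, such $Z_s$ exist if and only if $\sum_sY_s\in\sum_s\mathcal N_s$. Now $\mathcal C$ is spanned by its self-adjoint elements, and for these $\tr(TY_s)$ is real. So (\ref{ann}) turns the last condition into (\ref{orth}).
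\end{proof}

Suppose that $\Lambda_{st}$ is admissible. We group its blocks into \emph{classes}. All copies of one rigid block form one class. Each copy of a nonrigid block forms a class by itself. Let class $k$ consist of $c_k$ copies of a block of order $n_k$. A \emph{slot} is a triple $(k,s,i)$ with $1\le s\le m$ and $1\le i\le n_k$. Its \emph{value} is the $i$th entry of the $s$th list of this block.

To each slot we attach an unknown real list $\tau(k,s,i)$ of length $c_k$. For fixed $s$ and $\mu$, the lengths at the slots of value $\mu$ add up to the length of $\nu^{s,\mu}$. Consider the following conditions.
\begin{itemize}
\item[(A)] For each $k$, the $mn_k$ lists $\tau(k,s,i)$ form an admissible datum of order $c_k$.
\item[(B)] For each $s$ and $\mu$, let $\rho$ be the least entry of $\nu^{s,\mu}$. The lists $\tau(k,s,i)-\rho$ at the slots of value $\mu$ are nonnegative. When padded with zeros, they form an admissible datum together with the list $\rho-\nu^{s,\mu}$.
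\end{itemize}
These are finitely many real linear equations and inequalities in the unknowns and the infinitesimal parts of $\Lambda$.

\begin{Thm}\label{main}
For any datum $\Lambda$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Lambda$ has an additive solution.
\item[(ii)] $\Lambda$ has a multiplicative solution.
\item[(iii)] $\Lambda_{st}$ is admissible, and there are real lists $\tau(k,s,i)$ satisfying (A) and (B).
\end{itemize}
\end{Thm}
\begin{proof}
We first restate (B) by a known device \cite{LP03}. For given $s$ and $\mu$, it is equivalent to the following condition.
\begin{itemize}
\item[(B$'$)] Some complex Hermitian matrix $M$ with eigenvalues $\nu^{s,\mu}$ has diagonal blocks with eigenvalues $\tau(k,s,i)$, one for each slot of value $\mu$.
\end{itemize}
Indeed, write $M-\rho I=R^*R$ with $R=(R_1,\dots,R_l)$ square. Then the diagonal blocks of $M-\rho I$ are $R_j^*R_j$, and $\sum_jR_jR_j^*=RR^*$ has eigenvalues $\nu^{s,\mu}-\rho$. This gives (B). Conversely, (B) and Theorem \ref{classical} give positive semidefinite summands. Factor them as $R_jR_j^*$ with the required numbers of columns, and put $M=\rho I+R^*R$.

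Now fix a kind of solution. We may assume that $\Lambda_{st}$ is admissible. By Propositions \ref{split} and \ref{rigid}, every complex solution of $\Lambda_{st}$ is equivalent to an orthogonal sum
\begin{equation}\label{dec}
V=\bigoplus_kV_k\otimes\mathbb C^{c_k},\qquad X_s=\bigoplus_kX_{k,s}\otimes I,
\end{equation}
where $(X_{k,s})_s$ solves the block of class $k$. Hence $\mathcal C$ contains the algebra $\mathcal A=\bigoplus_kI\otimes\mathbb C^{c_k\times c_k}$. Choose a $g_{s-1}$-orthonormal eigenbasis $\ve_{k,s,i}$ of $X_{k,s}$. For $Y_s\in\mathcal S_s$, let $Y(k,s,i)$ be its diagonal block on $\ve_{k,s,i}\otimes\mathbb C^{c_k}$. If $T=\bigoplus_kI\otimes T_k$, then $\tr(TY_s)=\sum_{k,i}\tr(T_kY(k,s,i))$. Therefore the equations (\ref{orth}) for $T\in\mathcal A$ are equivalent to
\begin{equation}\label{sums}
\sum_{s,i}Y(k,s,i)=O\qquad\text{for every }k.
\end{equation}

Suppose that $\Lambda$ has a solution. Apply Proposition \ref{lift} to its standard part, and let $\tau(k,s,i)$ be the eigenvalues of $Y(k,s,i)$. Then (\ref{sums}) gives (A), and the restriction of $Y_s$ to the $\mu$-eigenspace gives (B$'$).

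Conversely, assume (iii). By Proposition \ref{rigid}, we can choose the solutions $(X_{k,s})_s$ in (\ref{dec}) irreducible and pairwise inequivalent. Then $\mathcal C=\mathcal A$ by Schur's lemma. By (A), there are Hermitian matrices $Y(k,s,i)$ with eigenvalues $\tau(k,s,i)$ that satisfy (\ref{sums}). After a block diagonal unitary similarity, each matrix $M$ in (B$'$) has exactly these diagonal blocks. Let $Y_s$ act by $M$ on the $\mu$-eigenspace of $X_s$. Then (\ref{orth}) holds, and Proposition \ref{lift} gives a solution of $\Lambda$.
\end{proof}

In two cases the unknowns $\tau$ are easily eliminated. Call $\Lambda$ \emph{separated} if, within each list, entries with equal standard parts are equal. This includes all data whose lists have distinct standard parts.

\begin{Cor}\label{square}
A separated datum has a solution, of either kind, if and only if its trace is zero and $\ell_J(\Lambda)$ is a square for every Horn tuple $J$.
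\end{Cor}
\begin{proof}
Suppose that there is a solution. Then the trace is zero and $\Lambda_{st}$ is admissible. Let $\ell_J(\Lambda_{st})=0$, and let $T\in\mathcal C$ be the projection onto the summand given by Proposition \ref{split}. Each $Y_s$ is scalar on the eigenspaces of $X_s$. Hence (\ref{orth}) says that the infinitesimal part of $\ell_J(\Lambda)$ is zero.

For the converse, note that the stated condition holds exactly when $\Lambda_{st}+t\Lambda_\I$ is admissible for all small real $t$ of both signs. No reordering is needed, because $\Lambda$ is separated. If $\ell_J(\Lambda_{st})=0$, then $\ell_J(\Lambda_{st}+t\Lambda_\I)=0$ for these $t$. By Proposition \ref{split}, $\Lambda_J$ and $\Lambda_{J^c}$ satisfy the same condition. By induction, the infinitesimal parts belonging to each block add up to zero. Let $\tau(k,s,i)$ be the constant list given by the infinitesimal part belonging to the slot. Then (A) and (B$'$) are satisfied by scalar matrices.
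\end{proof}

\begin{Cor}\label{subsets}
Suppose that $\Lambda_{st}$ is admissible and no rigid block is repeated. For a set $\mathcal B$ of blocks, let $n_{s,\mu}(\mathcal B)$ be the number of times $\mu$ occurs in their $s$th lists. Put
$$f(\mathcal B)=\sum_{s,\mu}\ \sum_{j=1}^{n_{s,\mu}(\mathcal B)}\nu^{s,\mu}_j.$$
Then $\Lambda$ has a solution if and only if its trace is zero and $f(\mathcal B)\ge0$ for all $\mathcal B$.
\end{Cor}
\begin{proof}
Here every $\tau(k,s,i)$ is a number. By the Schur--Horn theorem, (B$'$) says that the numbers belonging to $(s,\mu)$ form a convex combination of permutations of $\nu^{s,\mu}$. The resulting vectors $(\sum_{s,i}\tau(k,s,i))_k$ fill a polytope, and (A) asks that it contain the origin. This means that its support function $h$ is nonnegative.

Write an arbitrary real vector as $\vx=x_0\mathbf 1+\sum_jy_j\mathbf 1_{\mathcal B_j}$, where $y_j\ge0$ and the sets $\mathcal B_j$ are nested. By the rearrangement inequality, $h(\vx)=x_0\theta+\sum_jy_jf(\mathcal B_j)$, where $\theta$ is the infinitesimal part of the trace. The conclusion follows.
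\end{proof}

\section{Products of Matrices of Arbitrary Ranks}

Let $\alpha,\beta,\gamma$ be lists of $n$ nonnegative dual numbers. Write $\gamma\in\alpha*\beta$ if there are $n\times n$ matrices with $\sv(A)=\alpha$, $\sv(B)=\beta$ and $\sv(AB)=\gamma$. We use the same notation for three factors. Rectangular factors with inner dimension $n$ are covered too: by (S), it suffices to add or delete zero singular values.

If all entries are appreciable, then $\gamma\in\alpha*\beta$ means that $(\log\beta,\log\alpha,-\log\gamma)$ has a multiplicative solution. This is decided by Theorem \ref{main}, and so is the relation with three factors. In general, write
$$\alpha=(\alpha^+,\va\epsilon),\qquad\beta=(\beta^+,\vb\epsilon),\qquad\gamma=(\gamma^+,\vc\epsilon).$$
Here $\alpha^+,\beta^+,\gamma^+$ are the appreciable entries, and $\va,\vb,\vc$ are nonnegative real lists. Let $p,q,r$ be the lengths of $\alpha^+,\beta^+,\gamma^+$, that is, the three appreciable ranks. Put
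$$d=n-p-q+r.$$
A \emph{cosine list} is a list $\vw$ of $r$ positive appreciable dual numbers such that every $1-w_i^2$ is a square, and at most $d$ of the $w_i$ differ from $1$. Empty lists and blocks are allowed.

\subsection{A Normal Form}

\begin{Prop}\label{normal}
We have $\gamma\in\alpha*\beta$ if and only if $r\le\min\{p,q\}$, $d\ge0$, and there exist
\begin{itemize}
\item matrices $A^+=\begin{bmatrix}A'&A_{12}\\O&A''\end{bmatrix}$ and $B^+=\begin{bmatrix}B'&O\\B_{21}&B''\end{bmatrix}$ with singular values $\alpha^+$ and $\beta^+$, where $A'$ and $B'$ are $r\times r$;
\item complex square matrices $A^-$ and $B^-$ with singular values $\va$ and $\vb$;
\item a matrix $\Omega=\diag(\vw)$, where $\vw$ is a cosine list;
\item complex matrices $Z,P,Q$ of compatible sizes, with $PP^*=I_{p-r}$ and $Q^*Q=I_{q-r}$,
\end{itemize}
such that
\begin{equation}\label{nf}
\gamma^+=\sv(A'\Omega B'),\qquad\vc=\sv\begin{bmatrix}Z&A''_{st}PB^-\\A^-QB''_{st}&O\end{bmatrix}.
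\end{equation}
\end{Prop}
\begin{proof}
By (S), $\gamma\in\alpha*\beta$ if and only if $\gamma=\sv(C)$ for a matrix
$$C=\begin{bmatrix}A^+&O\\O&A^-\epsilon\end{bmatrix}\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix}\begin{bmatrix}B^+&O\\O&B^-\epsilon\end{bmatrix},$$
where $A^\pm,B^\pm$ have the stated singular values and the middle factor $W$ is unitary.

Suppose that this holds. The standard part of the $p\times q$ matrix $W_{11}$ has rank $r$. Absorbing its singular vectors into $A^+$ and $B^+$, we may assume that $W_{11}=\diag(\Omega,Z_0\epsilon)$, where $\Omega=\diag(\vw)$ is positive appreciable and $Z_0$ is complex. Then
$$\diag(I-\Omega^2,I_{q-r})=W_{21}^*W_{21}.$$
The eigenvalues on the right are squares, and at most $n-p=q-r+d$ of them are nonzero. Hence $d\ge0$ and $\vw$ is a cosine list. Let $P$ be the last $p-r$ rows of $(W_{12})_{st}$, and $Q$ the last $q-r$ columns of $(W_{21})_{st}$. The corresponding rows and columns of $(W_{11})_{st}$ vanish, so $PP^*=I$ and $Q^*Q=I$. Unitary factors on the left of $A^+$ and on the right of $B^+$ make them block triangular.

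Now only the leading $r\times r$ block of $C$ has a nonzero standard part. Multiplying out and using Proposition \ref{basic}(ii), we see that $\sv(C)$ is the union of the singular values of
\begin{equation}\label{two}
A'\Omega B'+A_{12}Z_0B_{21}\epsilon\qquad\text{and}\qquad\begin{bmatrix}A''Z_0B''&A''PB^-\\A^-QB''&O\end{bmatrix}\epsilon.
\end{equation}
The first matrix is $(A'+A_{12}E\epsilon)\Omega B'$, where $E=(Z_0B_{21}(\Omega B')^{-1})_{st}$. Modify $A^+$ by Proposition \ref{basic}(iii). Its standard part is unchanged, so we obtain (\ref{nf}) with $Z=A''_{st}Z_0B''_{st}$.

Conversely, let (\ref{nf}) be given. Absorbing complex unitary matrices into $A^-$ and $B^-$, we may assume that $P=(I,O)$ and $Q=(I,O)^\top$. Define $Z_0$ and $E$ by the formulas above, and modify $A^+$ by Proposition \ref{basic}(iii) with $-E$ in place of $E$. Each $w_i\ne1$ is a corner of a $2\times2$ rotation with sine $\sqrt{1-w_i^2}$. There are at most $d$ such entries, so $\Omega$ is the leading block of a unitary matrix $\begin{bmatrix}\Omega&S_1\\S_2&S_3\end{bmatrix}$ of order $r+d$. Then
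$$W=\begin{bmatrix}\Omega&O&O&S_1\\O&Z_0\epsilon&I_{p-r}&O\\O&I_{q-r}&-Z_0^*\epsilon&O\\S_2&O&O&S_3\end{bmatrix}$$
is unitary of order $n$, and (\ref{two}) shows that $\sv(C)=\gamma$.
\end{proof}

\subsection{Infinitesimal Products}

A \emph{real model} of a nonnegative list depends on a small real parameter $t>0$. It is obtained by replacing each appreciable entry by its standard part, each positive infinitesimal entry $x\epsilon$ by $xt$, and each zero entry by some monomial $xt^e$ with $x>0$ and $e>1$. A list without zeros has exactly one real model.

\begin{Thm}\label{inf}
Suppose that all entries of $\gamma$ are infinitesimal. Then $\gamma\in\alpha*\beta$ if and only if there are real models $\alpha(t),\beta(t),\gamma(t)$ such that the real datum $(\log\beta(t),\log\alpha(t),-\log\gamma(t))$ is admissible for all small $t>0$.
\end{Thm}
\begin{proof}
Suppose that $A$ and $B$ realize $\gamma\in\alpha*\beta$. Put $A(t)=A_{st}+tA_\I+t^2I$, and define $B(t)$ likewise. Their determinants are nonzero polynomials. Apply Rellich's theorem \cite{Kato} to the Hermitian dilations of $A(t)$, $B(t)$ and $A(t)B(t)$. For small $t>0$, it shows that their singular values are nonzero convergent power series in $t$. By Proposition \ref{basic}(i), the leading monomials form real models of $\alpha,\beta,\gamma$. Each Horn inequality says that a quotient of products of these series is at least $1$ for small $t$. The same is then true of the leading monomial of the quotient. The determinant identity also passes to leading monomials. This proves necessity.

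Conversely, Theorem \ref{classical} gives complex unitary matrices $W(t)$ such that
$$C(t)=\diag(\alpha(t))\,W(t)\,\diag(\beta(t))$$
has singular values $\gamma(t)$. Since $C(t)=O(t)$, the leading $p\times q$ block $W_{11}(t)$ is $O(t)$. Along a sequence $t\downarrow0$, we may assume that $W_{11}(t)/t\to Z_0$, $W_{12}(t)\to P$ and $W_{21}(t)\to Q$. Then $PP^*=I_p$ and $Q^*Q=I_q$. In particular, $p\le n-q$, so $d\ge0$. Take $A^\pm$ and $B^\pm$ diagonal. Then
$$\frac{C(t)}{t}\longrightarrow\begin{bmatrix}A^+_{st}Z_0B^+_{st}&A^+_{st}PB^-\\A^-QB^+_{st}&O\end{bmatrix},$$
and the limit has singular values $\vc$. Proposition \ref{normal}, with $r=0$, completes the proof.
\end{proof}

\subsection{General Products}

It remains to describe the diagonal blocks of $A^+$ and $B^+$. We use a multiplicative form of the passage between (B) and (B$'$).

\begin{Prop}\label{tri}
Let $\sigma,\sigma',\sigma''$ be positive appreciable lists of lengths $p$, $r$, $p-r$. Let $\theta>0$ be real and smaller than all their standard parts. There is a block triangular matrix with singular values $\sigma$ whose diagonal blocks have singular values $\sigma'$ and $\sigma''$ if and only if
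\begin{equation}\label{diamond}
\theta\sigma\in(\sigma',\theta,\dots,\theta)*(\sigma'',\theta,\dots,\theta).
\end{equation}
\end{Prop}
\begin{proof}
By scaling and conjugate transposition, we may assume that $\theta=1$ and that the matrix is upper triangular. By the Cholesky factorization, it exists if and only if there is a Hermitian matrix $G$ such that
\begin{equation}\label{gram}
G,\quad G_{11},\quad(G^{-1})_{22}\qquad\text{have eigenvalues}\qquad\sigma^2,\quad(\sigma')^2,\quad(\sigma'')^{-2}.
\end{equation}

Consider matrices $R_1$ and $S$ of sizes $p\times r$ and $p\times(p-r)$, and square matrices related to them by
$$M_1M_1^*=I+R_1R_1^*,\quad M_2M_2^*=I+SS^*,\quad R=(R_1,M_1S),\quad G=I+R^*R.$$
Then $(M_1M_2)(M_1M_2)^*=I+RR^*$, which has the same eigenvalues as $G$. Also $G_{11}=I+R_1^*R_1$. Since $G^{-1}=I-R^*(I+RR^*)^{-1}R$, we have
$$(G^{-1})_{22}=I-S^*(I+SS^*)^{-1}S=(I+S^*S)^{-1}.$$
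Thus (\ref{gram}) holds exactly when $M_1M_2$, $M_1$, $M_2$ have the three lists in (\ref{diamond}) as singular values.

Such a system of matrices can be built from either side. Given $G$ satisfying (\ref{gram}), the matrix $G-I$ has positive definite standard part. Factor it as $R^*R$, and then choose $M_1$, $S$ and $M_2$ in turn. Given $M_1$ and $M_2$ realizing (\ref{diamond}), their SVDs supply $R_1$ and $S$, because $(\sigma'_i)^2-1$ and $(\sigma''_i)^2-1$ are squares.
\end{proof}

We write (\ref{diamond}) as $\sigma\in\sigma'\diamond\sigma''$. By the proposition, it does not depend on $\theta$. We can now answer the question of Section 1.

\begin{Thm}\label{general}
We have $\gamma\in\alpha*\beta$ if and only if $p+q-n\le r\le\min\{p,q\}$, and there are a cosine list $\vw$ and positive appreciable lists $\alpha',\beta',\alpha'',\beta''$ of lengths $r$, $r$, $p-r$, $q-r$ such that
\begin{itemize}
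\item[(i)] $\alpha^+\in\alpha'\diamond\alpha''$ and $\beta^+\in\beta'\diamond\beta''$;
\item[(ii)] $\gamma^+\in\alpha'*\vw*\beta'$;
\item[(iii)] $\vc\epsilon\in(\alpha'',\va\epsilon)*(\beta'',\vb\epsilon)$.
\end{itemize}
Conditions (i) and (ii) are decided by Theorem \ref{main}, and condition (iii) by Theorem \ref{inf}.
\end{Thm}
\begin{proof}
The lists in (iii) have length $n-r$, appreciable ranks $p-r$, $q-r$, $0$, and the same value of $d$. By Proposition \ref{normal}, (iii) is therefore equivalent to the second equation of (\ref{nf}), for some $A'',B''$ with singular values $\alpha'',\beta''$ and some $A^-,B^-,Z,P,Q$.

Suppose that $\gamma\in\alpha*\beta$. Let $\alpha',\beta',\alpha'',\beta''$ be the singular values of the diagonal blocks in Proposition \ref{normal}. Then (ii) and (iii) hold, and Proposition \ref{tri} gives (i).

Conversely, (ii) and (iii) supply matrices $A',B',A'',B''$ satisfying (\ref{nf}). By (i), there are block triangular $A^+$ and $B^+$ whose diagonal blocks have the same singular values as these four matrices. Block diagonal unitary factors on both sides make the diagonal blocks equal to them. Proposition \ref{normal} gives $\gamma\in\alpha*\beta$.
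\end{proof}

\section{A Decision Procedure and Examples}

\subsection{The Procedure}

For a datum $\Lambda$, Theorem \ref{main} gives the following test.

\medskip
\noindent\underline{Step 1:} If $\Lambda_{st}$ is not admissible, there is no solution.

\noindent\underline{Step 2:} Split $\Lambda_{st}$ along Horn tuples with zero slack until all parts are strict.

\noindent\underline{Step 3:} Find the rigid blocks by counting $N$, and form the classes and slots.

\noindent\underline{Step 4:} Test the linear system (A), (B) for feasibility.
\medskip

For general products, fix the ranks and appreciable ranks. Take as coordinates the two parts of $\log\mu$ for each appreciable entry $\mu$, and $\log x$ for each positive entry $x\epsilon$. There are finitely many patterns of ties and blocks. A linear inequality in $\log t$ holds for all small $t$ exactly when its two coefficients satisfy a lexicographic inequality. Hence all conditions of Theorem \ref{general} are finite Boolean combinations of real linear inequalities, and the auxiliary variables can be removed by Fourier--Motzkin elimination.

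\subsection{Examples}

\begin{Exa}
Take $\Lambda=((1,0),(1,0),(-\epsilon,-2+\epsilon))$. The trace is zero and every slack is nonnegative. However, the Horn tuple $(\{1\},\{1\},\{2\})$ has slack $\epsilon$, which is not a square. By Corollary \ref{square}, there is no solution.
\end{Exa}

\begin{Exa}
Replacing $\epsilon$ by $-\epsilon$ preserves solvability. So, by Proposition \ref{basic}(i), Horn's inequalities must hold in the total order for both signs of $\epsilon$. Even this is not sufficient. Take
$$\lambda^1=(3+\epsilon,0,-\epsilon),\qquad\lambda^2=(2,0,-2),\qquad\lambda^3=(2,-2,-3).$$
For $n=m=3$ and trace zero, Horn's inequalities reduce to $\lambda^1_i+\lambda^2_j+\lambda^3_k\ge0$ for $i+j+k=5$, and the reverse inequality for $i+j+k=7$. On the standard parts, only $(2,1,2)$ and $(3,3,1)$ are tight. They read $\lambda^1_2\ge0\ge\lambda^1_3$. Thus the real lists $\{3+t,0,-t\}$, $\lambda^2$, $\lambda^3$ have a solution for all small $t$ of both signs.

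The blocks have order one, and they are $(0,2,-2)$, $(0,-2,2)$ and $(3,0,-3)$. For the set $\mathcal B$ of the first two, $f(\mathcal B)=-1$. By Corollary \ref{subsets}, there is no dual solution. In particular, the complex solutions cannot be chosen differentiable at $t=0$.
\end{Exa}

\begin{Exa}
Let all three lists have standard part $(1,1,-1,-1)$. An additive complex solution satisfies $X_1^2=X_2^2=I$ and $X_1X_2+X_2X_1=-I$, so its irreducible summands have order two. There is one class, with two copies of the rigid block $((1,-1),(1,-1),(1,-1))$. Condition (B$'$) identifies the six lists $\tau$ with the six pairs $\nu^{s,\mu}$. Traceless $2\times2$ Hermitian matrices are vectors in $\mathbb R^3$, so (A) asks for a closed hexagon. A solution exists exactly when the trace is zero and each gap $\nu^{s,\mu}_1-\nu^{s,\mu}_2$ is at most the sum of the other five.
\end{Exa}

\begin{Exa}
Let $\alpha=(\alpha_1,a\epsilon)$ and $\beta=(\beta_1,b\epsilon)$, where $a,b>0$ and $\alpha_1,\beta_1$ have standard parts $x,y>0$. By Theorem \ref{inf}, $(c_1\epsilon,c_2\epsilon)\in\alpha*\beta$ if and only if
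$$c_1c_2=xyab\qquad\text{and}\qquad c_1\ge\max\{xb,ya\}.$$
The equation is the coefficient of $t^2$ in the determinant identity of the real models. It constrains the dual singular values even though $\epsilon^2=0$.
\end{Exa}

\end{document}
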